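# RATES OF RANK-ONE ITERATIONS ON A RANDOM TENSOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Golub observed that their Jacobi iteration for rank-one tensor approximation usually converges, although it has no local guarantee, and that it is slower than alternating least squares (ALS). We prove both statements near the optimal solution of a real Gaussian tensor of fixed order $r\ge3$ whose dimensions grow in arbitrary fixed positive proportions. In this limit we determine the local rates of both methods and the condition number of the Newton system. The main step shows that, seen from its optimal solution, the tensor is a rank-one term plus an independent Gaussian remainder, up to an error whose Frobenius norm is negligible compared with that term. The same argument gives the limit of the spectral norm for all proportions.

**Key words.** rank-one approximation, alternating least squares, Jacobi iteration, random tensor, optimal transport

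**AMS subject classifications.** 15A69, 65F10, 60B20

## 1. Introduction of the problem

The optimal rank-one approximation of a real tensor $A$ of order $r$ is found by maximizing the multilinear form $A(x_1,\dots,x_r)$ over unit vectors. Zhang and Golub [22] studied three methods for this problem. Alternating least squares (ALS) replaces $x_1,\dots,x_r$ in turn by the normalized contraction of $A$ with the other vectors. The Jacobi Gauss-Newton procedure makes these replacements simultaneously. The generalized Rayleigh-Newton iteration solves a linear system with a symmetric matrix $J$ at each step.

They noted that the Jacobi procedure need not converge even locally, yet in their tests it usually did, somewhat more slowly than ALS. One test used a $10\times15\times20\times20$ tensor with independent Gaussian entries. There both methods were slow, and $J$ had condition number $58.4$ at the computed optimum. We ask what happens to this experiment when the tensor becomes large. Does the optimal solution attract the Jacobi procedure? Does $J$ stay well conditioned? How much is lost by updating in parallel?

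The existing convergence theory does not decide these questions. ALS converges to a critical point [18], and the convergence is linear for almost every tensor [9], while special tensors give sublinear or superlinear convergence [6]. These results do not give the size of a typical rate. Young's theorem [21], by which the Gauss-Seidel factor is the square of the Jacobi factor, requires a consistent ordering, which three or more fully coupled blocks do not have.

We answer the three questions for Gaussian tensors of fixed order $r\ge3$ whose dimensions grow proportionally. There are explicit constants $\rho$ and $R$, depending only on the proportions, with
$$\rho^2<R<\rho<1 .$$
Near the optimal solution, the Jacobi procedure has limiting rate $\rho$ and ALS has limiting rate $R$, in the dimension-free sense of Definition 2.1. The condition number of $J$ tends to $\max(2,r-2)/(1-\rho)$. For $n\times n\times n$ tensors, $\rho\approx0.9855$ and $R-\rho^2\approx5\times10^{-10}$. For the proportions $10:15:20:20$, the limiting condition number is about $59.0$.

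The difficulty is that the optimal solution depends on the whole tensor, so the matrix $J$ at that point does not have independent entries. Seddik, Guillaud, and Couillet [12] studied the limiting eigenvalue distribution of such contraction matrices. However, a single outlying eigenvalue leaves this distribution unchanged and can make the Jacobi procedure diverge.

For symmetric Gaussian tensors, the maxima and their Hessians have been analyzed by spin glass methods [1, 13, 15]. For nonsymmetric tensors, Dartois and McKenna [5] bounded the optimal value from above by counting critical points, and Bates and Sohn [2] proved the matching lower bound for equal dimensions. Subag [16] computed the value for general proportions under the assumption that certain free energies converge. We do not use these results. In Section 3 we use convexity and orthogonal invariance to describe the entire tensor at its optimal solution. The optimal value follows in Section 4, and the algorithms are analyzed in Section 5.

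## 2. Local formulations

Let $A$ have size $(n_1+1)\times\dots\times(n_r+1)$, with the $i$-th index running from $0$ to $n_i$, and let $d=\sum_i n_i$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the operator norm, and $\operatorname{spr}$ for the spectral radius.

Let $\lambda>0$ be the maximum of $A$ over unit vectors, attained at $w^*=(x_1^*,\dots,x_r^*)$. In each mode, apply the Householder reflection that exchanges $x_i^*$ and $e_0$. For $S\subset\{1,\dots,r\}$, let $V_S\cong\bigotimes_{i\in S}\mathbb R^{n_i}$ consist of the tensors supported on entries whose indices are nonzero exactly in the modes of $S$. Stationarity says that the components with $|S|=1$ vanish. In the new coordinates, therefore,
$$A=\lambda e+Y,\qquad e=e_0\otimes\dots\otimes e_0,\qquad Y\in V=\bigoplus_{|S|\ge2}V_S. \tag{2.1}$$

The components of $Y$ with $|S|=2$ are matrices $Y_{ij}=Y_{ji}^T$. They form a symmetric $d\times d$ matrix $H=H(Y)$ with zero diagonal blocks. Write $H=L+L^T$, with $L$ strictly block lower triangular.

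Global optimality is equivalent to $Y\in\mathcal C_\lambda$, where
$$\mathcal C_\lambda=\{Y\in V:\ Y(x_1,\dots,x_r)\le\lambda(1-x_{10}\cdots x_{r0})\ \text{ for all unit }x_1,\dots,x_r\}. \tag{2.2}$$
This set is convex and increases with $\lambda$. By the second order condition for a maximum, $\lambda I-H(Y)$ is positive semidefinite on $\mathcal C_\lambda$.

The matrix $J$ of [22] has diagonal blocks $-\lambda I$, and its $(i,j)$ block is the contraction of $A$ with all $x_k^*$, $k\ne i,j$. By (2.1), it is orthogonally similar to
$$\lambda(\mathbf 1\mathbf 1^T-2I_r)\ \oplus\ (H-\lambda I). \tag{2.3}$$

Near $w^*$, let $x_i$ be the normalization of $e_0+\xi_i$, with $\xi_i\in\mathbb R^{n_i}$. One replacement in ALS or in the Jacobi procedure is
$$\xi_i\leftarrow\lambda^{-1}\sum_{j\ne i}Y_{ij}\xi_j+O(\|\xi\|^2). \tag{2.4}$$
The form $A/\lambda$ is bounded by $1$ on unit vectors. Hence the constant in (2.4), and the radius within which (2.4) holds, depend only on $r$. The derivatives of a Jacobi step and of an ALS sweep are, respectively,
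$$B=H/\lambda,\qquad G=(\lambda I-L)^{-1}L^T=\sum_{k=0}^{r-1}\lambda^{-k-1}L^kL^T. \tag{2.5}$$

In the *Gaussian model*, $r\ge3$ is fixed, the entries of $A$ in the original coordinates are independent $N(0,1)$ variables, and $n_i/n\to\alpha_i\in(0,\infty)$ as $n\to\infty$.

**DEFINITION 2.1.** *The limiting rate of an iteration in the Gaussian model is the infimum of the numbers $q>0$ with the following property. There are $C,\delta>0$, independent of $n$, such that with probability tending to one, every start with $\|w^0-w^*\|\le\delta$ satisfies*
$$\|w^k-w^*\|\le Cq^k\|w^0-w^*\|\qquad\text{for all }k\ge0 .$$

Some assumption on the tensor is needed, because global optimality places no further restriction on a nondegenerate $H$.

**PROPOSITION 2.2.** *Let $H$ be symmetric with zero diagonal blocks, and let $I-H$ be positive definite. Then $H$ occurs, with $\lambda=1$, at the unique optimal rank-one approximation of some tensor.*

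*Proof.* We use Clifford matrices, as in Tsirelson's construction [17]. Choose $0<t<1$ such that $I-H/t^2=Z^TZ$ for some $Z=[Z_1,\dots,Z_r]$. Each $Z_i$ has orthonormal columns. Let $v\mapsto c(v)$ be a linear map into real skew-symmetric matrices with $c(v)^2=-\|v\|^2I$. For $x_i=x_{i0}e_0+\xi_i$, define $A(x_1,\dots,x_r)$ as the normalized trace of
$$\prod_{i=1}^r\big(x_{i0}I+t\,c(Z_i\xi_i)\big).$$
The $i$-th factor has operator norm $(x_{i0}^2+t^2\|\xi_i\|^2)^{1/2}$. Thus $|A|\le1$ on unit vectors, with equality exactly when all $\xi_i$ vanish. The normalized trace of $c(v)c(v')$ is $-v^Tv'$, so $Y_{ij}=-t^2Z_i^TZ_j=H_{ij}$. □

For example, $H=-a(\mathbf 1\mathbf 1^T-I_r)$ with $1/(r-1)<a<1$ gives a unique optimal approximation at which the Jacobi procedure is unstable. From now on we work in the Gaussian model.

## 3. A Gaussian tensor seen from its optimal solution

The spectral norm is differentiable almost everywhere, so the optimal rank-one tensor is almost surely unique. We choose $w^*$ uniformly among its $2^{r-1}$ representations. A net argument and the Gaussian Poincaré inequality give the standard estimates
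$$\mathbb E\lambda=O(\sqrt n),\qquad \operatorname{Var}\lambda\le1. \tag{3.1}$$
Let $\gamma$ be the standard Gaussian measure on $V$. This section proves the following result.

**THEOREM 3.1.** *In the Gaussian model, the pair $(\lambda,Y)$ can be realized together with a tensor $X$ of law $\gamma$, independent of $\lambda$, so that $\|Y-X\|/\sqrt n\to0$ in probability.*

Note that $\lambda$ has order $\sqrt n$, whereas $\|Y\|$ has order $n^{r/2}$.

### 3.1. The exact distribution

We begin with a form of the Kac-Rice formula.

**LEMMA 3.2.** *The law of $(\lambda,Y)$ on $(0,\infty)\times V$ is*
$$c_n\,e^{-\lambda^2/2}\det(\lambda I-H(Y))\,\mathbf 1_{\mathcal C_\lambda}(Y)\;d\lambda\,\gamma(dY), \tag{3.2}$$
*where*
$$\log(c_nn^{d/2})=\frac n2\sum_i\alpha_i(1-\log\alpha_i)+o(n). \tag{3.3}$$

*Proof.* Let $Q_i(x_i)$ be the reflection exchanging $e_0$ and the unit vector $x_i$. It is smooth for $x_i\ne e_0$. Consider the map
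$$(x_1,\dots,x_r,\lambda,Y)\mapsto (Q_1\otimes\dots\otimes Q_r)(\lambda e+Y).$$
Restricted to $Y\in\mathcal C_\lambda$, it covers almost every tensor $2^{r-1}$ times.

We compute its derivative in the reflected coordinates. The derivative in $(\lambda,Y)$ is the identity onto the components with $|S|\ne1$. A tangent displacement $\xi$ of $x_i$ acts in mode $i$ by $\xi e_0^T-e_0\xi^T$ plus a skew-symmetric matrix on $e_0^\perp$. Its components with $|S|=1$ are $\lambda\xi$ in mode $i$ and $-Y_{ji}\xi$ in mode $j\ne i$. The Jacobian is therefore $\det(\lambda I-H)$.

The area formula now gives (3.2), with $c_n=2^{1-r}(2\pi)^{-(d+1)/2}\prod_i\operatorname{vol}(S^{n_i})$. Stirling's formula gives (3.3). □

Let $\nu_\lambda$ be the conditional law of $Y$ given $\lambda$. Its density with respect to $\gamma$ is log-concave, because $\mathcal C_\lambda$ is convex and $\log\det$ is concave. It is also invariant under the group $\mathcal O=O(n_1)\times\dots\times O(n_r)$.

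Write $\operatorname{Ent}(\nu)=\int\log(d\nu/d\gamma)\,d\nu$, and let $p$ be the density of $\lambda$. Since $\operatorname{tr}H=0$, the determinant in (3.2) is at most $\lambda^d$. Since $\operatorname{Var}\lambda\le1$, we have $-\mathbb E\log p(\lambda)\le\frac12\log(2\pi e)$. Consequently
$$\mathbb E\operatorname{Ent}(\nu_\lambda)\le\log c_n+d\log\mathbb E\lambda+O(1)=O(n). \tag{3.4}$$

By itself, (3.4) would give a coupling with error $O(\sqrt n)$, which is large enough to create an outlying eigenvalue. The improvement comes from invariance, and from the absence of components with $|S|=1$ in $V$.

### 3.2. Invariant convex functions

Let $X$ have law $\gamma$, and let $\mathrm{He}_k(X)\in V^{\otimes k}$ be the $k$-th Hermite tensor. For a function $\varphi$ with Lipschitz gradient, put $\hat\varphi_k=\mathbb E[\varphi(X)\mathrm{He}_k(X)]$. This tensor is symmetric. Gaussian integration by parts gives $\hat\varphi_k=\mathbb E[\nabla^2\varphi\otimes\mathrm{He}_{k-2}]$ for $k\ge2$, and
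$$\mathbb E\|\nabla\varphi\|^2=\sum_{k\ge1}\frac{\|\hat\varphi_k\|^2}{(k-1)!},\qquad 
\mathbb E\|\nabla^2\varphi\|^2=\sum_{k\ge2}\frac{\|\hat\varphi_k\|^2}{(k-2)!}. \tag{3.5}$$

**LEMMA 3.3.** *Let $\varphi:V\to\mathbb R$ be $\mathcal O$-invariant, with Lipschitz gradient and $0\preceq\nabla^2\varphi\preceq I$ almost everywhere. Put $m=\mathbb E\operatorname{tr}\nabla^2\varphi(X)$. For each fixed $k\ge1$ and all large $n$,*
$$\|\hat\varphi_k\|\le C_k(n^{-3/4}m+1).$$
*Neither $C_k$ nor the threshold for $n$ depends on $\varphi$.*

The proof expands invariants in graphs, as in [10], and uses a moment computation familiar from random tensor networks [8].

*Proof.* The tensor $\hat\varphi_k$ is $\mathcal O$-invariant. Since $V$ has no nonzero invariant vector, $\hat\varphi_1=0$. Let $k\ge2$.

By the first fundamental theorem for the orthogonal group [20], the invariants in $V_{S_1}\otimes\dots\otimes V_{S_k}$ are spanned by the following tensors. For each mode $i$, choose a perfect matching of $\{v:i\in S_v\}$, and regard its pairs as edges of color $i$. This gives a multigraph $\Gamma$ on $\{1,\dots,k\}$ without loops. Place $n_i^{-1/2}\sum_{j=1}^{n_i} e_j\otimes e_j$ on each edge of color $i$, and let $f_\Gamma$ be the tensor product over the edges.

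The $f_\Gamma$ are unit vectors, their number does not depend on $n$, and distinct ones have inner product $O(1/n)$. Hence, for large $n$,
$$\|\hat\varphi_k\|^2\le2\sum_\Gamma\langle\hat\varphi_k,f_\Gamma\rangle^2. \tag{3.6}$$

Fix $\Gamma$. Every vertex has degree $|S_v|\ge2$, so $\Gamma$ contains a cycle, possibly of length two. By the symmetry of $\hat\varphi_k$, we may assume that vertices $1$ and $2$ lie on this cycle. They are then joined by two paths with no common edge. Let $M(X)\in V\otimes V$ be the contraction of $f_\Gamma$ with $\mathrm{He}_{k-2}(X)$ at the remaining vertices, regarded as a matrix. Since $\nabla^2\varphi$ is positive semidefinite,
$$|\langle\hat\varphi_k,f_\Gamma\rangle|=|\mathbb E\langle\nabla^2\varphi,M\rangle|\le\mathbb E\big[\|M\|_2\operatorname{tr}\nabla^2\varphi\big]. \tag{3.7}$$

We claim that for every integer $q\ge1$,
$$\mathbb E\|M\|_2^{2q}\le C_{k,q}\,n^{2-2q}. \tag{3.8}$$
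Let $\tilde M$ be the contraction of $f_\Gamma$ with independent copies $X_3,\dots,X_k$ of $X$. If $k=2$, then $M=\tilde M$. If $k>2$, take $X=(k-2)^{-1/2}\sum_vX_v$. Then
$$\mathbb E[X_3\otimes\dots\otimes X_k\mid X]=(k-2)^{-(k-2)/2}\,\mathrm{He}_{k-2}(X).$$
By Jensen's inequality it suffices to bound $\mathbb E\operatorname{tr}(\tilde M\tilde M^T)^q$.

This trace contains $2q$ copies of $\Gamma$. Wick's formula sums over a pairing $\pi_v$ of these copies at each vertex $v\ge3$. At vertices $1$ and $2$, the matrix products impose fixed pairings $\pi_1$ and $\pi_2$, whose union is a single cycle. Let $\Delta(\pi,\pi')$ be $q$ minus the number of cycles in the union of $\pi$ and $\pi'$. Summing the indices on each edge gives
$$\mathbb E\operatorname{tr}(\tilde M\tilde M^T)^q=\sum_{\pi_3,\dots,\pi_k}\ \prod_{\text{edges }uv}n_{\text{color}(uv)}^{-\Delta(\pi_u,\pi_v)}.$$
The number $2\Delta(\pi,\pi')$ is the transposition distance between the involutions $\pi$ and $\pi'$, so $\Delta$ is a metric. Along each of the two paths, the values of $\Delta$ therefore sum to at least $\Delta(\pi_1,\pi_2)=q-1$. This proves (3.8).

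Finally, split (3.7) according to whether $\|M\|_2\le n^{-3/4}$, and use $\operatorname{tr}\nabla^2\varphi\le\dim V=O(n^r)$. The right hand side is at most
$$n^{-3/4}m+O\big(n^{r}\,n^{3(2q-1)/4}\,n^{2-2q}\big).$$
The last term tends to zero for $q=2r+3$. The lemma follows from (3.6). □

### 3.3. The coupling

We use two facts about optimal transport. First, for an absolutely continuous probability measure $\nu$ with finite second moment, there is an almost everywhere unique gradient $T$ of a convex function that carries $\gamma$ to $\nu$. It satisfies the change of variables equation almost everywhere, and it can be chosen measurably in a parameter [19]. Second, if $d\nu/d\gamma$ is log-concave, then $T$ is $1$-Lipschitz. This is Caffarelli's contraction theorem [3].

*Proof of Theorem 3.1.* Let $T_\lambda$ carry $\gamma$ to $\nu_\lambda$. Take $X$ independent of $\lambda$, and set $Y=T_\lambda(X)$. Write $T_\lambda(x)=x-\nabla\varphi(x)$, where $\varphi$ depends on $\lambda$ and $\varphi(0)=0$. Then $0\preceq\nabla^2\varphi\preceq I$, and uniqueness shows that $\varphi$ is $\mathcal O$-invariant. With expectations over $X$ only, put
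$$\varepsilon(\lambda)=\mathbb E_X\|\nabla\varphi\|^2,\qquad m(\lambda)=\mathbb E_X\operatorname{tr}\nabla^2\varphi=\mathbb E_X\langle X,\nabla\varphi\rangle\ge0 .$$

As in [4], the change of variables equation gives
$$\begin{aligned}\operatorname{Ent}(\nu_\lambda)&=\mathbb E_X\big[\tfrac12\|T_\lambda X\|^2-\tfrac12\|X\|^2-\log\det(I-\nabla^2\varphi)\big]\\
&=\tfrac12\varepsilon(\lambda)+\mathbb E_X\operatorname{tr}\big[-\nabla^2\varphi-\log(I-\nabla^2\varphi)\big]\\
&\ge\tfrac12\varepsilon(\lambda)+\tfrac12\mathbb E_X\|\nabla^2\varphi\|^2 .\end{aligned}\tag{3.9}$$
In particular, $\mathbb E\,\varepsilon(\lambda)=O(n)$ by (3.4).

The Frobenius norm of $A$ does not depend on the coordinates, so $\mathbb E\lambda^2+\mathbb E\|Y\|^2=\dim V+d+1$. Expanding $\|Y\|^2=\|X-\nabla\varphi\|^2$, we obtain
$$2\,\mathbb E\,m(\lambda)=\mathbb E\lambda^2-d-1+\mathbb E\,\varepsilon(\lambda)=O(n). \tag{3.10}$$

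Fix an integer $N$, and split the first series in (3.5) after $N$ terms. Lemma 3.3 bounds the initial terms. The second series in (3.5) and (3.9) bound the rest. For large $n$ this gives
$$\varepsilon(\lambda)\le C_N\big(n^{-3/4}m(\lambda)+1\big)^2+\frac2N\operatorname{Ent}(\nu_\lambda).$$
Divide by $n$. The first term tends to zero in probability by (3.10). The second has mean at most $C/N$, with $C$ independent of $N$. Since $N$ is arbitrary, $\varepsilon(\lambda)/n\to0$ in probability. Markov's inequality, applied conditionally on $\lambda$, completes the proof. □

## 4. Limiting spectra and the optimal value

### 4.1. The constants

For $u\ge0$, let $s_i=s_i(u)$ be the positive root of $s_i(s_i+u)=\alpha_i$, and define
$$F(u)=u+\sum_is_i,\qquad g_i(u)=\frac{s_i}{\alpha_i},\qquad b_i(u)=\alpha_ig_i^2=\frac{s_i}{s_i+u}.$$
The functions $g_i$ and $b_i$ are strictly decreasing. For $\zeta=F(u)$, the $g_i$ solve
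$$\frac1{g_i}+\sum_{j\ne i}\alpha_jg_j=\zeta\qquad(i=1,\dots,r). \tag{4.1}$$
Since $s_i'=-s_i/(2s_i+u)$, we have
$$F'(u)=1-\sum_i\frac{b_i}{1+b_i},\qquad \sum_i\frac{\alpha_i}{2s_i+u}=\frac{F-uF'}2. \tag{4.2}$$
Thus $F'$ increases strictly from $1-r/2<0$ to $1$, and $F$ has a unique minimizer $u_1>0$. Next let
$$\Theta(u)=\frac12\sum_i\alpha_i\log\Big(1+\frac u{s_i}\Big)-\frac12uF(u).$$
By (4.2), $\Theta'=-uF'$. The inequality $\log(1+z)>2z/(2+z)$ for $z>0$, together with (4.2), gives $\Theta(u_1)>0$. Beyond $u_1$, the function $\Theta$ decreases strictly to $-\infty$, so it has a unique zero $u_0>u_1$. We set
$$\beta=F(u_1),\qquad\sigma=F(u_0),\qquad\rho=\beta/\sigma<1. \tag{4.3}$$

### 4.2. The limiting operator

Consider the complex Hilbert space whose orthonormal basis consists of all nonempty words in the letters $1,\dots,r$. Let $p_i$ project onto the words beginning with $i$. Let $\ell$ send a word $v$ to $\sum_i\sqrt{\alpha_i}\,(iv)$, so that $\ell^*p_i\ell=\alpha_iI$. Put $\alpha=\sum_i\alpha_i$ and
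$$\Omega=\sum_i\sqrt{\alpha_i/\alpha}\;(i),\qquad\tau(\cdot)=\langle\,\cdot\,\Omega,\Omega\rangle.$$
This is the usual Fock space model in which $\ell+\ell^*$ is a semicircular element of variance $\alpha$, free from the $p_i$ [14]. The state $\tau$ is a faithful trace on the $C^*$-algebra that they generate. Define
$$\mathcal L=\sum_{i>j}p_i(\ell+\ell^*)p_j,\qquad\mathcal H=\mathcal L+\mathcal L^*.$$

The matrix $H(X)$ is a Gaussian orthogonal ensemble (GOE) matrix with its diagonal blocks removed. A GOE matrix and the block projections are strongly asymptotically free [7]: both the normalized trace and the norm of any fixed polynomial in them converge to those of the free model. By Theorem 3.1, replacing $X$ by $Y$ changes $L/\sqrt n$ by a matrix whose norm tends to zero. Hence, for every noncommutative polynomial $P$, the matrix $P_n=P(L/\sqrt n,L^T/\sqrt n)$ satisfies
$$\|P_n\|_2\to\|P(\mathcal L,\mathcal L^*)\|_2,\qquad d^{-1}\operatorname{tr}P_n\to\tau(P(\mathcal L,\mathcal L^*)) \tag{4.4}$$
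in probability, whether $L$ is formed from $X$ or from $Y$.

To treat both iterations together, let $\mathcal H_\omega=\omega\mathcal L+\omega^{-1}\mathcal L^*$ for complex $\omega\ne0$. Let $K(u,t)$ be the $r\times r$ matrix with zero diagonal whose $(i,j)$ entry is $b_i(u)t$ for $i>j$ and $b_i(u)/t$ for $i<j$.

**LEMMA 4.1.** *Let $u\ge u_1$ and $t>0$.*

(a) *If $\operatorname{spr}K(u,t)<1$, then $\zeta-\mathcal H_\omega$ is invertible whenever $|\zeta|\ge F(u)$ and $|\omega|^2=t$.*

(b) *If $\operatorname{spr}K(u,t)=1$, then both $F(u)$ and $-F(u)$ belong to the spectrum of $\mathcal H_{\sqrt t}$.*

*Proof.* We factor into creation and annihilation parts, in the manner of [11]. Let $\omega_{ij}=\omega$ for $i>j$ and $\omega_{ij}=1/\omega$ for $i<j$. Then $\mathcal H_\omega=U+D$, where
$$U=\sum_{i\ne j}\omega_{ij}\,p_i\ell p_j,\qquad D=\sum_{i\ne j}\omega_{ij}\,p_i\ell^*p_j.$$
Take any complex solution of (4.1), and put $g=\sum_ig_ip_i$. Since $\omega_{ij}\omega_{ji}=1$, we have $DgU=\sum_i\big(\sum_{j\ne i}\alpha_jg_j\big)p_i$. Therefore
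$$\zeta-\mathcal H_\omega=(I-Dg)\,g^{-1}\,(I-gU). \tag{4.5}$$

Let $\tilde K$ have zero diagonal and off-diagonal entries $\alpha_i|g_i|^2|\omega_{ij}|^2$. Induction gives
$$((gU)^k)^*(gU)^k=\sum_j(\mathbf 1^T\tilde K^k)_j\,p_j,$$
so $\operatorname{spr}(gU)^2=\operatorname{spr}\tilde K$. The same computation applies to $(Dg)^*$, with $|\omega_{ji}|$ in place of $|\omega_{ij}|$. The resulting matrix is diagonally similar to $\tilde K^T$. Thus $\operatorname{spr}(Dg)^2=\operatorname{spr}\tilde K$ as well.

If $|\zeta|\ge F(u)$, the map $g_i\mapsto(\zeta-\sum_{j\ne i}\alpha_jg_j)^{-1}$ preserves the polydisc $|g_i|\le g_i(u)$. By Brouwer's theorem, (4.1) has a solution in this polydisc. For that solution $\tilde K\le K(u,t)$ entrywise, and (a) follows from (4.5).

For (b), take $g_i=\pm g_i(u)$, so that $\operatorname{spr}(gU)=1$. The operator $gU$ increases word length by one, and hence is unitarily equivalent to each of its multiples by a scalar of modulus one. It follows that $1$ is a boundary point of its spectrum, and therefore an approximate eigenvalue. By (4.5), $\pm F(u)-\mathcal H_{\sqrt t}$ is not bounded below. □

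For the positive vector $v_i=b_i/(1+b_i)$, (4.2) gives $(K(u,1)v)_i=v_i-b_iF'(u)$. Thus $\operatorname{spr}K(u_1,1)=1$, and $\operatorname{spr}K(u,1)<1$ for $u>u_1$. By Lemma 4.1, the extreme points of the spectrum of $\mathcal H$ are $\pm\beta$. By (4.4),
$$\lambda_{\max}(H)/\sqrt n\to\beta,\qquad\lambda_{\min}(H)/\sqrt n\to-\beta \tag{4.6}$$
in probability, for both $H(X)$ and $H(Y)$.

We also need the determinant. Let $u>u_1$ and $\omega=1$. Both $D$ and $U^*$ annihilate words of length one, so inverting (4.5) gives
$$\alpha\,\tau\big((F(u)-\mathcal H)^{-1}\big)=\sum_i\alpha_ig_i=F(u)-u.$$
It follows that
$$\alpha\,\tau\big(\log(F(u)-\mathcal H)\big)-\tfrac12F(u)^2+\tfrac12\sum_i\alpha_i(1-\log\alpha_i)=\Theta(u).$$
Indeed, both sides have derivative $-uF'$, and both equal $\alpha\log u-\frac12(u^2+\alpha+\sum_i\alpha_i\log\alpha_i)+o(1)$ as $u\to\infty$.

Suppose now that $t_n/\sqrt n\to F(u)$ in probability, with $u>u_1$. By (3.3), (4.4), and (4.6),
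$$\frac1n\log\big[c_ne^{-t_n^2/2}\det(t_nI-H)\big]\to\Theta(u) \tag{4.7}$$
in probability, again for both $H(X)$ and $H(Y)$.

### 4.3. The optimal value

It remains to show that $\lambda$ stays away from the spectrum of $H$.

**THEOREM 4.2.** *In the Gaussian model, $\lambda/\sqrt n\to\sigma$ in probability.*

*Proof.* By (3.1), it suffices to consider a subsequence along which $\lambda/\sqrt n$ converges in probability to a constant $a$. Since $H(Y)\preceq\lambda I$, (4.6) gives $a\ge\beta$.

Suppose that $a>\sigma$. Then $a=F(u)$ with $u>u_0$ and $\Theta(u)<0$. By (4.7), with probability tending to one, $(\lambda,Y)$ lies in a set on which $\lambda\le2a\sqrt n$ and the density in (3.2) is at most $e^{n\Theta(u)/2}$. Such a set has probability at most $2a\sqrt n\,e^{n\Theta(u)/2}$, which is a contradiction.

For the other direction, we first show that (2.2) is stable under perturbation. For unit vectors $x_i$, put $\eta=1-x_{10}\cdots x_{r0}$. Then $1-x_{i0}^2\le1-(1-\eta)^2\le2\eta$. The projection of $x_1\otimes\dots\otimes x_r$ onto $V$ therefore has squared norm at most
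$$\sum_{i<j}(1-x_{i0}^2)(1-x_{j0}^2)\le(2r\eta)^2.$$
Consequently,
$$Y\in\mathcal C_\lambda\quad\Longrightarrow\quad X\in\mathcal C_{\lambda+2r\|X-Y\|}. \tag{4.8}$$

Suppose that $a<\sigma$. Choose $u\in(u_1,u_0)$ with $F(u)>a$, and let $t_n=F(u)\sqrt n$. Theorem 3.1 and (4.8) give $\gamma(\mathcal C_{t_n})\to1$. Integrate (3.2) over $[t_n,t_n+1]\times\mathcal C_{t_n}$. On this set the determinant increases with $\lambda$, so by (4.7) the integral is at least $e^{n\Theta(u)-o(n)}$. Since $\Theta(u)>0$, this exceeds $1$ for large $n$, which is again a contradiction. □

## 5. Algorithms

### 5.1. Generalized Rayleigh-Newton iteration

By (4.6) and Theorem 4.2, the extreme eigenvalues of $B=H/\lambda$ tend to $\pm\rho$. By (2.3), the eigenvalues of $J/\lambda$ are $r-2$, $-2$, and those of $B-I$. We obtain the following theorem.

**THEOREM 5.1.** *In the Gaussian model, the spectral condition number of $J$ at the optimal solution converges in probability to $\max(2,r-2)/(1-\rho)$.*

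### 5.2. Jacobi Gauss-Newton procedure

We first relate Definition 2.1 to the limiting operators. Let $M$ be $B$ or $G$, and let $\mathcal M$ be, correspondingly,
$$\mathcal H/\sigma\qquad\text{or}\qquad\mathcal G=(\sigma-\mathcal L)^{-1}\mathcal L^*.$$
By (2.5), (4.4), and Theorem 4.2, $\|M^k\|_2\to\|\mathcal M^k\|_2$ in probability for every fixed $k$.

*The limiting rate is $\operatorname{spr}\mathcal M$.* To see this, let $\operatorname{spr}\mathcal M<q<1$; in both cases $\operatorname{spr}\mathcal M$ is shown below to be less than one. Choose $k$ with $\|\mathcal M^k\|_2<q^k/2$. By (2.4), $k$ steps send $\xi$ to $M^k\xi+O(\|\xi\|^2)$, with a constant depending only on $r$ and $k$. With probability tending to one, they therefore reduce the error by a factor $q^k$ throughout a ball of fixed radius. The intermediate steps cost only a fixed factor, so $q$ has the property in Definition 2.1.

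Conversely, suppose that $q$ has this property. Letting $w^0\to w^*$ and then $n\to\infty$ gives $\|\mathcal M^k\|_2\le Cq^k$ for all $k$. Hence $q\ge\operatorname{spr}\mathcal M$.

Since $\operatorname{spr}(\mathcal H/\sigma)=\rho<1$, we have proved the following.

**THEOREM 5.2.** *In the Gaussian model, the Jacobi procedure has limiting rate $\rho$, and $\operatorname{spr}B\to\rho$ in probability. In particular, with probability tending to one, it converges from every start in a ball around the optimal solution whose radius does not depend on $n$.*

### 5.3. Alternating least squares method

For $t\ge\rho^2$, define $u(t)\ge u_1$ by $F(u(t))=\sigma\sqrt t$.

**THEOREM 5.3.** *The equation*
$$\prod_{i=1}^r\frac{1+b_i(u(t))\,t}{1+b_i(u(t))/t}=t^2 \tag{5.1}$$
*has exactly one solution $t=R$ in $[\rho^2,1)$, and $\rho^2<R<\rho$. In the Gaussian model, ALS has limiting rate $R$. Moreover, for every $\epsilon>0$,*
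$$\rho^2-\epsilon\le\operatorname{spr}G\le R+\epsilon \tag{5.2}$$
*with probability tending to one.*

*Proof.* For $z=\omega^2\ne0$,
$$z-\mathcal G=\omega\,(\sigma-\mathcal L)^{-1}(\omega\sigma-\mathcal H_\omega). \tag{5.3}$$
In view of Lemma 4.1, we must compare the spectral radius of $K_t=K(u(t),t)$ with $1$.

First let $t\ge\rho$. By (4.1), $Fg_i=1+g_i\sum_{j\ne i}\alpha_jg_j$, which is strictly decreasing in $u$. Hence $b_i(u(t))<(\rho^2/t)\,b_i(u_1)$. Since $\max(t,1/t)\rho^2/t\le1$, every off-diagonal entry of $K_t$ is smaller than the corresponding entry of $K(u_1,1)$. Thus
$$\operatorname{spr}K_t<1\qquad(t\ge\rho). \tag{5.4}$$

Next let $\rho^2\le t<1$, and write $b_i=b_i(u(t))$. Define
$$W_0=1,\qquad W_i=W_{i-1}\frac{1+b_it}{1+b_i/t},\qquad v_i=\frac{b_iW_{i-1}}{1+b_i/t}>0 .$$
Then $W_i-W_{i-1}=(t-1/t)v_i$, and summing these relations gives
$$(K_tv)_i=v_i+b_i\,\frac{t^2-W_r}{1-t^2}.$$
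So $\operatorname{spr}K_t-1$ has the sign of $t^2-W_r$. With $\theta=\log(1/t)$, this is the sign of $\Psi(t)-1$, where
$$\Psi(t)=\frac{-\log W_r}{2\theta}=\frac1{2\theta}\int_0^\theta\sum_i\Big(1-\frac{1-b_i^2}{1+b_i^2+2b_i\cosh y}\Big)\,dy .$$
Since $0<b_i<1$, each summand is strictly increasing in $y\ge0$ and in $b_i$. Both $\theta$ and $b_i$ decrease with $t$, so $\Psi$ is strictly decreasing.

At $t=\rho^2$ we have $u(t)=u_1$. Comparison of the integrand with its value at $y=0$ gives
$$\Psi(\rho^2)>\sum_i\frac{b_i(u_1)}{1+b_i(u_1)}=1.$$
By (5.4), $\Psi(\rho)<1$. This proves the assertions about (5.1). It also shows that $\operatorname{spr}K_R=1$ and that $\operatorname{spr}K_t<1$ for all $t>R$.

By (5.3) and Lemma 4.1, the spectrum of $\mathcal G$ contains $R$ and no point of larger modulus. The limiting rate is therefore $R$. The upper bound in (5.2) follows from $\operatorname{spr}G\le\|G^k\|_2^{1/k}$ with $k$ large and fixed.

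For the lower bound, take logarithms in the identity $\det(I-yG)=\det(I-(L+yL^T)/\lambda)$ for small $y$. Comparing the coefficients of $y^k$ gives
$$\frac1k\operatorname{tr}G^k=\sum_{j\ge1}\frac1{j\lambda^j}\,[y^k]\operatorname{tr}(L+yL^T)^j.$$
Since $L^r=0$, only the terms with $j\le r(k+1)$ can contribute. A monomial in $\mathcal L$ and $\mathcal L^*$ has trace zero unless it contains equally many of each. This is because a letter created by $p_i(\ell+\ell^*)p_j$ can only be removed by $p_j(\ell+\ell^*)p_i$. In the limit only the power $2k$ remains, and
$$d^{-1}\operatorname{tr}G^k\to\tfrac12\,\tau\big((\mathcal H/\sigma)^{2k}\big).$$
The left hand side is at most $(\operatorname{spr}G)^k$. Since $\tau$ is faithful, the $k$-th root of the right hand side tends to $\rho^2$. This proves (5.2). □

Equation (5.1) is symmetric in the modes. The limiting rate of ALS is thus the same for every fixed order of the sweep, even when the dimensions are unequal.

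## 6. Numerical values

The numbers in this section come from the scalar equations above. They are not simulations.

### 6.1. Equal dimensions

Let all $\alpha_i=1$, and put $z=u_0/s_i(u_0)$. Then (4.3) becomes
$$\frac{(1+z)\log(1+z)-z}{z^2}=\frac1r,\qquad\sigma=\frac{z+r}{\sqrt{1+z}},\qquad\beta=2\sqrt{r-1}.$$
This value of $\sigma$ agrees with [2, 5]. Equation (5.1) reduces to $b_i=\sinh(\theta/r)/\sinh(\theta-\theta/r)$, where $t=e^{-\theta}$.

| $r$ | $\sigma$ | Jacobi rate $\rho$ | ALS rate $R$ | $R-\rho^2$ | condition number |
|---|---|---|---|---|---|
| 3 | 2.870 | 0.9855 | 0.9712 | $5\times10^{-10}$ | 138 |
| 4 | 3.588 | 0.9654 | 0.9320 | $4\times10^{-8}$ | 57.8 |
| 5 | 4.222 | 0.9475 | 0.8977 | $3\times10^{-7}$ | 57.1 |
| 6 | 4.798 | 0.9321 | 0.8689 | $1\times10^{-6}$ | 58.9 |

TABLE 6.1. *Limits for Gaussian tensors with equal dimensions*

By Theorem 5.3, Young's relation $R=\rho^2$ never holds exactly. For these orders, however, it is extremely accurate. One ALS sweep is worth almost exactly two Jacobi steps.

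### 6.2. The example of Zhang and Golub

For $(\alpha_i)=(10,15,20,20)$, we find $\beta\approx13.872$ and $\sigma\approx14.359$. Hence $\rho\approx0.966$, $R\approx0.933$, and the limiting condition number is about $59.0$. The value reported in [22] is $58.4$.

Such close agreement for one small tensor is partly accidental. The norms reported there correspond to $\lambda\approx12.5$, so finite size effects are still substantial. The limit does show that a condition number of this size, and the slow convergence of both linear methods, persist as the tensor grows.

## 7. Conclusions

For Gaussian tensors of fixed order at least three with proportionally growing dimensions, the optimal rank-one approximation attracts the Jacobi procedure with probability tending to one. ALS has a strictly better limiting rate, and the condition number of the Newton system has a finite limit. These facts, and the limit of the spectral norm, follow from the coupling in Theorem 3.1.

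Several questions remain. Our results on the iterations are local, and say nothing about finding the optimal solution from a random start. For ALS we have determined the dimension-free rate exactly, but for the spectral radius of the finite matrix $G$ we have proved only the bounds (5.2). Finally, the coupling uses orthogonal invariance, and it would be interesting to know whether the same rates hold for other distributions of the entries.
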